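\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumitem}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\D}{\lozenge}
\newcommand{\half}{\tfrac12}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\DM}{\mathrm{DM(RS)}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Max}{\operatorname{Max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\setlist[enumerate]{label={\rm(\roman*)}, topsep=2pt, itemsep=1pt}
\setlist[itemize]{label=$\circ$, topsep=2pt}
\numberwithin{equation}{section}

\begin{document}

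\title[Non-spatial algebras of rough sets]{Non-spatial algebras of rough sets and a dichotomy for varieties of pseudocomplemented Kleene algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J\"arvinen and Radeleczki characterised the reflexive relations whose completed rough sets form regular pseudocomplemented Kleene algebras or Stone algebras, assuming that the lattice is spatial and completely distributive. We determine how much this assumption excludes, as measured by identities. Exactly $28$ varieties of pseudocomplemented Kleene algebras are determined, among all such varieties, by their spatial completely distributive members. Every other variety $\V$ shares these members with $2^{\aleph_0}$ larger varieties. Each of them is obtained by adjoining to $\V$ the algebra of all rough sets of a reflexive relation on a countable set, and these rough sets already form a complete lattice. For a reflexive relation on a finite set with a distributive completion, the generated variety is among the $28$ exactly when the completion is a Stone algebra.
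\end{abstract}

\maketitle

\section{Introduction}

The identities of an algebra of rough sets are the laws of the many-valued logic that it defines. In this paper, we construct rough set algebras whose laws cannot be reproduced on spatial completely distributive lattices, and we find all varieties of pseudocomplemented Kleene algebras that such lattices determine.

Rough sets go back to Z.~Pawlak \cite{Paw}. For a reflexive relation $R$ on $U$, let $R(x):=\{y\mid (x,y)\in R\}$. The approximations of $X\subseteq U$ are
\[
X^\DOWN:=\{x\mid R(x)\subseteq X\}
\quad\text{and}\quad
X^\UP:=\{x\mid R(x)\cap X\neq\emptyset\}.
\]
The pairs $(X^\DOWN,X^\UP)$, ordered coordinatewise, form the ordered set $\RS$, or $\RS(R)$ if the relation must be shown. Its Dedekind--MacNeille completion $\DM$ was described by D.~Umadevi \cite{Uma}. Both carry the negation ${\sim}(A,B)=(B^c,A^c)$.

S.\,D.~Comer \cite{Com} proved that equivalences give regular double Stone algebras. J.~J\"arvinen and S.~Radeleczki obtained Nelson algebras from quasiorders \cite{JR11} and regular pseudocomplemented Kleene algebras from tolerances (reflexive and symmetric relations) induced by irredundant coverings \cite{JR18}. In all these cases the lattice is completely distributive and \emph{spatial}: each element is a join of completely join-irreducible ones. We call a pseudocomplemented Kleene algebra \emph{perfect} if its lattice is complete and has these two properties. The reflexive relations with a perfect $\DM$ were described in \cite{JR25}. Among them, J\"arvinen and Radeleczki \cite{JR26} characterised those for which $\DM$ is regular, Stone, or both. They named the relations of the last kind \emph{clinker equivalences}.

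The restriction to perfect algebras might be expected to cost nothing as far as identities are concerned. Every finite algebra is perfect, and every regular pseudocomplemented Kleene algebra embeds in a perfect algebra of rough sets \cite{JRp}. We show that this expectation fails. The tolerance on $\{1,2,3\}$ with blocks $\{1,2\}$ and $\{2,3\}$ has seven rough sets, forming an algebra $\mathbf K_7$. There are $2^{\aleph_0}$ tolerances on countable sets whose rough sets form complete regular pseudocomplemented Kleene algebras with pairwise different equational theories, each theory having exactly the same perfect models as the theory of $\mathbf K_7$.

Our main result, Theorem~\ref{thm:main}, says precisely where this happens. Call a variety of pseudocomplemented Kleene algebras \emph{determined} if no other such variety has the same perfect members. There are exactly $28$ determined varieties, and each is defined by excluding some of ten finite algebras. Any other variety $\V$ has $2^{\aleph_0}$ extensions of the form $\V\vee\Var(\RS(R))$ with the same perfect members, where $R$ is a reflexive relation on a countable set and $\RS(R)$ is complete. This number is the largest possible, since there are only countably many identities.

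The closest earlier results are the following. M.\,E.~Adams, H.\,P.~Sankappanavar and J.~Vaz de Carvalho \cite{ASV} obtained $2^{\aleph_0}$ varieties of regular pseudocomplemented Kleene algebras from finite algebras. Non-regular subdirectly irreducible algebras were studied in \cite{San,CCDM}, and the Stone case in \cite{GS}. The form of our theorem is that of W.\,J.~Blok's dichotomy for normal modal logics \cite{Blok}. Regular algebras are closely related to the modal logic KTB. For this logic, Y.~Miyazaki found Kripke incomplete extensions \cite{Miy1} and a splitting \cite{Miy2}; see also \cite{KM}. Our Proposition~\ref{prop:exhibit} extends that splitting.

Here the algebras witnessing incompleteness have to consist of \emph{all} rough sets of a relation, and non-regular algebras have to be treated as well; they occur in $24$ of the $28$ varieties. The idea of using complete non-atomic algebras comes from T.~Litak \cite{Lit} and W.\,H.~Holliday \cite{Hol}. Holliday gave continuum many Kripke incomplete modal logics of complete and completely additive algebras. Excluding atoms by identities appears in Y.~Venema's work \cite{Ven}. Our use of pendant paths to control subalgebras is modelled on the graphs of J.~Koussas, T.~Kowalski, Y.~Miyazaki and M.~Stevens \cite{KKMS}.

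\section{Prime filters and graphs}

A \emph{pseudocomplemented Kleene algebra}, or \emph{pK-algebra}, is a bounded distributive lattice with pseudocomplement $^*$ and an order-reversing involution $\sim$ such that $x\wedge{\sim}x\le y\vee{\sim}y$. It is \emph{Stone} if $x^*\vee x^{**}=1$ for all $x$, and \emph{regular} if each $x$ is determined by $x^*$ and $({\sim}x)^*$. All varieties below consist of pK-algebras, and $\Var(L)$ is the variety generated by $L$.

We recall the duality for these algebras from \cite[Section~2 and Theorem~3.1]{ASV}, using filters in place of ideals. Give the prime filters of $L$ the Priestley topology. Let $\Max L$ be the set of maximal filters, and put
\[
gP:=\{x\mid{\sim}x\notin P\},\qquad
\max P:=\{F\in\Max L\mid P\subseteq F\},\qquad
b_x:=\{F\in\Max L\mid x\in F\}.
\]
A prime filter is \emph{inner} if it is neither maximal nor minimal. A \emph{subspace} is a closed set of prime filters which, together with $P$, contains $gP$ and includes $\max P$.
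\begin{enumerate}[label={\rm(D\arabic*)}]
\item The map $g$ is an order-reversing involutive homeomorphism, $P$ and $gP$ are comparable, and $\Max L$ is closed.
\item $x^*\in P$ if and only if $b_x\cap\max P=\emptyset$.
\item The congruences of $L$ correspond, reversing order, to the subspaces. The dual space of a quotient is the corresponding subspace.
\item Embeddings correspond dually to the continuous order-preserving surjections $f$ that commute with $g$ and satisfy $f(\max P)=\max f(P)$.
\item $L$ is regular if and only if it has no inner filters.
\end{enumerate}
A member of a subspace is inner in the quotient exactly when it is inner in $L$.

Let $L_P$ be the quotient given by the least subspace containing $P$. It has no inner filters other than possibly $P$ and $gP$. This subspace is not a union of two proper subspaces, so $L_P$ is finitely subdirectly irreducible. J\'onsson's lemma \cite{Jon} therefore gives the following.
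\begin{enumerate}[label={\rm(J)}]
\item If $L\in\V\vee\Var(A)$, then each $L_P$ belongs to $\V$ or is a quotient of a subalgebra of an ultrapower of $A$.
\end{enumerate}

All our \emph{graphs} are reflexive and symmetric, so a vertex is one of its own neighbours. A \emph{KTB-algebra} is a Boolean algebra $B$ with an operation $\D$ that preserves $0$ and $\vee$ and satisfies $b\le\D b$ and
\[
a\wedge\D b=0\iff\D a\wedge b=0 .
\]
An example is $\wp(W)$ for a graph $W$, where $\D b$ is the set of neighbours of members of $b$.

We use the following standard facts \cite[Chapter~5]{BRV}. The ultrafilters of $B$ form a graph in which $F$ and $F'$ are adjacent if $\D b\in F$ for all $b\in F'$. Adjacency is a closed relation, and $B$ is the subalgebra of clopen sets of this graph. If $\D^n b=1$ for all $b\neq0$, the graph has diameter at most $n$. Restricting ultrafilters to a subalgebra is a surjection which maps the neighbours of each vertex onto the neighbours of its image.

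For a pK-algebra $L$, call $F,F'\in\Max L$ adjacent if $gF\subseteq F'$. By (D2),
\begin{equation}\label{eq:b}
b_{x^*}=\neg b_x\quad\text{and}\quad b_{{\sim}(x^*)}=\D b_x .
\end{equation}
The sets $b_x$ are thus all the clopen subsets of $\Max L$. They form a KTB-algebra $B(L)$ whose graph of ultrafilters is $\Max L$. Again by (D2), $L$ is Stone if and only if every $\max P$ is a singleton, that is, no two distinct vertices are adjacent.

In the other direction, a nontrivial KTB-algebra $B$ gives the Kleene algebra
\[
K(B):=\{(a,b)\in B^2\mid\D a\le b\},\qquad{\sim}(a,b):=(\neg b,\neg a),
\]
with coordinatewise lattice operations. Here $(a,b)^*=(\neg\D b,\neg b)$, so $K(B)$ is a regular pK-algebra. To obtain non-regular algebras, we add a third coordinate.

\begin{definition}
Let $T$ be $\{0,1\}$ or $\{0,\half,1\}$. A \emph{mark} on $B$ is a map $\varphi\colon B\to T$ that preserves $0$, $1$ and $\wedge$ and satisfies $\varphi(\neg b)+\varphi(\D b)\ge1$ for all $b$. The set $T$ is part of the data. We put
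\[
K(B,\varphi):=\{(a,b,t)\in K(B)\times T\mid 1-\varphi(\neg a)\le t\le\varphi(b)\}.
\]
\end{definition}

This is a bounded sublattice of $K(B)\times T$, closed under ${\sim}(a,b,t):=(\neg b,\neg a,1-t)$. It is a pK-algebra with
\begin{equation}\label{eq:star}
(a,b,t)^*=(\neg\D b,\neg b,\varphi(\neg b)).
\end{equation}
Indeed, the right-hand side is the greatest member whose second coordinate is disjoint from $b$, and $\min\{t,\varphi(\neg b)\}\le\varphi(b\wedge\neg b)=0$.

Suppose that $\emptyset\neq q\subseteq p$ are sets of vertices of a graph $W$, and each vertex of $q$ is adjacent to each vertex of $p$. Define
\[
\varphi_{q,p}(b):=
\begin{cases}
1&\text{if }p\subseteq b,\\
\half&\text{if }q\subseteq b\text{ and }p\nsubseteq b,\\
0&\text{otherwise.}
\end{cases}
\]
This is a mark on $\wp(W)$: if $b$ meets $q$, then $p\subseteq\D b$, and if $b$ meets $p$, then $q\subseteq\D b$. When $q=p$, either choice of $T$ is allowed.

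An \emph{inner pair} of $L$ is a pair $P\subseteq gP$ of inner filters. It is \emph{split} if $P\neq gP$. The sets $q:=\max gP$ and $p:=\max P$ satisfy the above condition in the graph $\Max L$. We write $\varphi_P:=\varphi_{q,p}$, taking $\half\in T$ exactly when the pair is split. Let $t_P(x)$ be $1$ on $P$, $\half$ on $gP\setminus P$, and $0$ elsewhere. Then $t_P(x)\le\varphi_P(b_x)$ and $t_P({\sim}x)=1-t_P(x)$, and (D2) gives $t_P(x^*)=\varphi_P(\neg b_x)$. Also, $\neg b_{{\sim}x}=\{F\mid x\in gF\}$, and all neighbours of this set lie in $b_x$. Together with \eqref{eq:b}, this shows that
\begin{equation}\label{eq:hom}
x\mapsto(\neg b_{{\sim}x},b_x)
\quad\text{and}\quad
x\mapsto(\neg b_{{\sim}x},b_x,t_P(x))
\end{equation}
are homomorphisms into $K(\wp(\Max L))$ and $K(\wp(\Max L),\varphi_P)$, respectively.

\begin{lemma}\label{lem:sub}
Let $L$ be a subalgebra of $K(B)$ or $K(B,\varphi)$, and let $D$ be the set of its second coordinates.
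\begin{enumerate}
\item $D$ is a subalgebra of $B$, and sending $b_x$ to the second coordinate of $x$ identifies $B(L)$ with $D$.
\item In the marked case, the only possible inner pair of $L$ is $P=\{t=1\}\subseteq gP=\{t\ge\half\}$. If it is inner, then $\varphi_P$ and $\varphi$ agree on $D$.
\item For $L=K(B,\varphi)$, this pair is inner, and it is split if and only if $\half\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x$ has second coordinate $b$, then $x^*$ and ${\sim}(x^*)$ have second coordinates $\neg b$ and $\D b$. Moreover, $x$ and $y$ have the same second coordinate if and only if $x^*=y^*$, which means that $b_x=b_y$.

(ii) As a lattice, $L$ is a sublattice of $K(B)\times T$. Each of its prime filters is therefore the preimage of a prime filter under one of the two projections. The first projection is a homomorphism onto a regular algebra, so it gives no inner filters. The last assertion follows from $\varphi_P(b_x)=t_P(x^{**})$ and \eqref{eq:star}.

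(iii) The element $(0,1,0)$ has pseudocomplement $0$, so it lies in every maximal filter. Hence neither $P$ nor $gP$ is maximal, and by (D1) neither is minimal. If $\half\in T$, then $(0,1,\half)\in gP\setminus P$.
\end{proof}

\section{Twenty-eight varieties}

Let $\tau\in\{0,\half,1\}$. An inner pair $P\subseteq gP$ of $L$ has \emph{type $\tau$} if there is $c\in B(L)$ with
\begin{equation}\label{eq:type}
c\subseteq\D\neg c,\qquad\varphi_P(c)=\tau,\qquad\varphi_P(\neg c)=0 .
\end{equation}
A pair may have several types or none. The clopen sets with $c\subseteq\D\neg c$ are exactly those of the form $b\cap\D\neg b$ with $b$ clopen.

\begin{lemma}\label{lem:types}
An inner pair with sets $q\subseteq p$ has
\begin{enumerate}
\item type $0$ if and only if $|q|\ge2$;
\item type $\half$ if and only if $q\neq p$;
\item type $1$ if and only if each vertex of $p$ has a neighbour outside $p$.
\end{enumerate}
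\end{lemma}

\begin{proof}
The conditions are necessary by \eqref{eq:type}. For sufficiency, we take $c=b\cap\D\neg b$ for a suitable clopen set $b$. In (i), let $b$ separate two vertices of $q$. In (ii), let $b$ include the closed set $q$ and omit a vertex of $p$. In (iii), the sets $\D\neg b$ with $b\supseteq p$ form a directed open cover of the compact set $p$. So one of them includes $p$, and we use that $b$.
\end{proof}

We now list ten algebras, which we call \emph{small}. The first four are the chains $\mathbf2$, $\mathbf3$, $\mathbf4$ and $\mathbf5$. If $W$ has one vertex, then $\mathbf3=K(\wp(W))$, and the two marks on $\wp(W)$ give $\mathbf4$ and $\mathbf5$.

For the others, let $W$ consist of two adjacent vertices $w$ and $w'$. Put $\mathbf K_7:=K(\wp(W))$. Let $\varphi_\tau$ be the mark with $\varphi_\tau(\{w\})=\tau$ and $\varphi_\tau(\{w'\})=0$. We denote $K(\wp(W),\varphi_\tau)$ by $\mathbf M_\tau$ when $T=\{0,1\}$ and $\tau\in\{0,1\}$, and by $\mathbf N_\tau$ when $T=\{0,\half,1\}$ and $\tau\in T$.

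A dual space with at most one inner pair and a connected graph of one or two vertices belongs to a small algebra. Indeed, the position of the pair in the order is fixed by $q$ and $p$, and we have listed all possibilities.

We say that $L$ \emph{exhibits} a small algebra $S$ if it satisfies the corresponding condition below.
\[
\begin{array}{c|l}
S&\text{condition on }L\\ \hline
\mathbf2&\text{is nontrivial}\\
\mathbf3&\text{is not Boolean}\\
\mathbf K_7&\text{is not Stone}\\
\mathbf4&\text{has an inner pair}\\
\mathbf5&\text{has a split inner pair}\\
\mathbf M_\tau&\text{has an inner pair of type }\tau\\
\mathbf N_\tau&\text{has a split inner pair of type }\tau
\end{array}
\]

\begin{proposition}\label{prop:exhibit}
Let $S$ be small. The pK-algebras that do not exhibit $S$ form a variety. A pK-algebra $L$ exhibits $S$ if and only if $S\in\Var(L)$.
\end{proposition}

\begin{proof}
The first claim is clear for $\mathbf2$, $\mathbf3$ and $\mathbf K_7$. A prime filter $P$ is inner if and only if $x\vee x^*\notin P$ and ${\sim}(y\vee y^*)\in P$ for some $x,y$. We have $P\subsetneq gP$ if and only if $z\vee{\sim}z\notin P$ for some $z$. An inner pair has type $\tau$ if and only if some element $w=v\wedge{\sim}(v^{**})$ satisfies $t_P(w^{**})=\tau$ and $t_P(w^*)=0$.

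For either member $Q$ of the pair, $t_P(x)=1$ means that $x\in Q$ and ${\sim}x\notin Q$, and $t_P(x)=0$ means the reverse. The value $\half$, needed only for split pairs, means that $x,{\sim}x\notin P$. Thus each remaining condition says that some prime filter contains the values of certain terms $s_i$ and omits the values of certain terms $r_j$. By the prime filter theorem, its negation is the identity $\bigwedge s_i\le\bigvee r_j$.

Each $S$ exhibits itself by Lemma~\ref{lem:sub}. Hence $S\in\Var(L)$ implies that $L$ exhibits $S$.

For the converse, suppose first that $L$ has an inner pair of type $\tau$, witnessed by $c$. Let $e_n$ be the clopen set of vertices whose distance from $c$ is even and at most $2n$. A vertex at distance $i\ge1$ has a neighbour at distance $i-1$, and a vertex of $c$ has a neighbour at distance $1$. Therefore
\[
\D^{2n}c\subseteq\D e_n\cap\D\neg e_n\quad\text{and}\quad e_n\cap\D c=c .
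\]
Since $\varphi_P(\neg c)=0$, we have $\varphi_P(\D c)=1$. Thus $\varphi_P(e_n)=\tau$ and $\varphi_P(\neg e_n)=0$.

Choose $x_n$ with $b_{x_n}=e_n$, and replace $(L,P)$ by its ultrapower over a nonprincipal ultrafilter on $\omega$. The above statements are first-order in $(L,P)$, as are being inner and being split. The sequence $(x_n)$ therefore yields a clopen set $e$ with
\[
\varphi_P(e)=\tau,\qquad\varphi_P(\neg e)=0,\qquad
\D^ic\subseteq\D e\cap\D\neg e\ \text{ for all }i.
\]
Let $Z$ be the closure of $\bigcup_i\D^ic$. Then $\max P\subseteq Z\subseteq\D e\cap\D\neg e$. If a clopen set $b$ contains a neighbour of a point of $Z$, then $\D b$ meets some $\D^ic$, so $b$ meets $\D^{i+1}c$. Hence $Z$ contains the neighbours of its points, and $Z\cup gZ\cup\{P,gP\}$ is a subspace. Each member of $gZ$ lies below a member of $e$ and a member of $\neg e$. In particular, the closed sets $Z$ and $gZ$ are disjoint.

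Collapse each of $Z\cap e$, $Z\setminus e$ and their $g$-images to a point. This is a map as in (D4). Its image is the dual space of $\mathbf N_\tau$ if the pair is split, and of $\mathbf M_\tau$ otherwise. Since $\mathbf M_\tau$ is a subalgebra of $\mathbf N_\tau$ for $\tau\neq\half$, this settles $\mathbf M_\tau$ and $\mathbf N_\tau$.

If $L$ is not Stone, let $b$ separate two adjacent vertices. The same argument with $c=b\cap\D\neg b\neq\emptyset$, omitting $P$, gives $\mathbf K_7\in\Var(L)$.

We have $\mathbf4\le\mathbf M_\tau$ and $\mathbf4\le\mathbf5\le\mathbf N_\tau$ as subalgebras. If an inner pair has no type, then by Lemma~\ref{lem:types}, $q=p=\{F\}$ and $F$ has no other neighbour. The subspace $\{gF,P,gP,F\}$ then gives $\mathbf5$ if the pair is split and $\mathbf4$ otherwise. This settles $\mathbf4$ and $\mathbf5$.

Finally, $\mathbf3\le\mathbf K_7$, a non-Boolean Stone algebra has a two-element subspace $\{gF,F\}$, and $\mathbf2$ is a subalgebra of every nontrivial algebra.
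\end{proof}

Order the small algebras by $S\preceq S'$ if $S'$ exhibits $S$. By Lemmas~\ref{lem:sub} and~\ref{lem:types}, this order is generated by
\begin{gather*}
\mathbf2\prec\mathbf3\prec\mathbf4\prec\mathbf5,\qquad
\mathbf3\prec\mathbf K_7,\qquad
\mathbf5,\mathbf K_7\prec\mathbf N_\tau\quad(\tau=0,\half,1),\\
\mathbf4,\mathbf K_7\prec\mathbf M_\tau\prec\mathbf N_\tau\quad(\tau=0,1).
\end{gather*}
For a down-set $\Sigma$, let $\V_\Sigma$ be the variety of algebras that exhibit only members of $\Sigma$. Its small members are exactly those in $\Sigma$. By Proposition~\ref{prop:exhibit}, the small members of any variety $\V$ form a down-set $\Sigma(\V)$, and
\begin{equation}\label{eq:largest}
\V\subseteq\V_{\Sigma(\V)}.
\end{equation}

Five down-sets omit $\mathbf K_7$. Of those containing it, one omits $\mathbf4$, four contain $\mathbf4$ but not $\mathbf5$, and $3\cdot3\cdot2=18$ contain $\mathbf5$. So there are $28$ varieties $\V_\Sigma$, including the trivial variety and the variety of all pK-algebras. If $\mathbf K_7\in\Sigma$, then $\V_\Sigma$ contains all regular algebras.

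\begin{lemma}\label{lem:finite}
Let an identity $\delta$ fail in $L\in\V_\Sigma$.
\begin{enumerate}
\item If $\mathbf K_7\notin\Sigma$, then $\delta$ fails in a member of $\Sigma$.
\item If $\mathbf K_7\in\Sigma$, then $\delta$ fails in a member of $\V_\Sigma$ of the form $K(\wp(W))$ or $K(\wp(W),\varphi_{q,p})$ with $W$ finite. If $L$ is regular, the first form can be used.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an assignment refuting $\delta$ and a prime filter $P$ separating the values of the two sides.

(i) The algebra $L$ is Stone, so $L_P$ is one of the four small chains. It refutes $\delta$ and belongs to $\V_\Sigma$.

(ii) If $P$ is not inner, the first map in \eqref{eq:hom} separates the two values. Otherwise the second map, formed for the inner pair containing $P$, does so.

Partition $\Max L$ into finitely many blocks so that the first two coordinates of the values of all subterms of $\delta$ are unions of blocks. In the second case, let $q$ and $p$ be unions of blocks too. If some vertex of $p$ has all its neighbours in $p$, let one such vertex form a block by itself.

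Let $W$ be the graph of blocks, two blocks being adjacent if they contain adjacent vertices. For a union of blocks $b$, the new value of $\D b$ consists of the blocks that meet the old one. Hence the assignment makes sense over $W$, and all subterms keep their values. Thus $\delta$ fails over $W$. In the marked case we keep $T$, and by Lemma~\ref{lem:types} the new inner pair has no type that the old one lacks. So the finite algebra lies in $\V_\Sigma$.
\end{proof}

\section{Non-spatial algebras of rough sets}\label{sec:construction}

In this section, we fix a finite nonempty graph $W$ and an integer $m\ge2$, and put $k:=m+7$.

Let $H$ be the graph with vertices $(n,i)$, where $n\in\omega$ and $1\le i\le m$, and one further vertex $\rho$. We join $(n,i)$ to $(n,i+1)$ for $i<m$, and we join any two members of
\[
C:=\{\rho\}\cup\{(n,m)\mid n\in\omega\}.
\]
The \emph{level} of $(n,i)$ is $i$, and that of $\rho$ is $m+1$. The countable graph $G$ consists of the following parts:
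\begin{itemize}
\item a vertex $u$ with four pendant paths of lengths $1$, $2$, $3$ and $k$, the free end of the longest being $s$;
\item a further path $u,u_1,u_2,u_3$;
\item a set $Y=\{y_n\mid n\in\omega\}$, where $y_n$ is joined to $u_3$ and $y_{n+1}$;
\item a set $X=\{x_n\mid n\in\omega\}$, where $x_n$ is joined to $y_l$ whenever $n<l$;
\item the set $W\times H$, in which two pairs are joined if they are adjacent in both coordinates, and each $(w,(n,1))$ is also joined to $x_n$.
\end{itemize}

Let $\mathbb C$ be the complete atomless Boolean algebra of regular open subsets of $2^\omega$, with top element $z$. Given $I\subseteq\omega$, list the basic clopen sets $[\sigma]$, $\sigma\in2^{<\omega}$, without repetition as $z_0,z_1,\dots$, so that
\begin{equation}\label{eq:code}
z_{3j}\le z_{3j+1}\iff j\in I .
\end{equation}
For instance, put $[0^j1]$ and $[0^j11]$ in the places $3j$ and $3j+1$ in the appropriate order, and list the other sets in the remaining places. Note that $z$ itself occurs in the list.

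Let $B_I:=\wp(G)\times\mathbb C$. We regard both factors as ideals of $B_I$, so its atoms are the vertices of $G$. Let $\Gamma\subseteq B_I$ consist of the vertices, the edges (as two-element sets), the elements $z_n$, and the elements $x_n\vee z_n$. This set is countable and join-dense. The operation
\[
\D b:=\bigvee\{\gamma\in\Gamma\mid\gamma\wedge b\neq0\}
\]
preserves all joins and makes $B_I$ a KTB-algebra. For $b\subseteq G$, the element $\D b$ is the join of the neighbours of $b$ and of those $z_n$ with $x_n\in b$. For $0\neq r\le z$,
\[
\D r=z\vee\{x_n\mid z_n\wedge r\neq0\}.
\]
Iterating $\D$ from $u$, we reach $Y$ in $4$ steps, $X$ in $5$, $z$ in $6$, and level $i$ of $W\times H$ in $5+i$. Hence $\D^{k-1}u=\neg s$ and $\D^ku=1$. By symmetry, $u\le\D^kb$ whenever $b\neq0$, and so
\begin{equation}\label{eq:diam}
\D^{2k}b=1\quad\text{for all }b\neq0 .
\end{equation}

Let $p'\supseteq q'_0\supseteq q'_1\supseteq\cdots$ be nonempty subsets of $G$ such that each vertex of $q'_0$ is adjacent to each vertex of $p'$. Define
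\begin{equation}\label{eq:mark}
\psi(b):=
\begin{cases}
1&\text{if }p'\le b,\\
\half&\text{if }p'\nleq b\text{ and }q'_n\le b\text{ for some }n,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
As for $\varphi_{q,p}$, this is a mark on $B_I$. We allow $T=\{0,1\}$ when all $q'_n$ equal $p'$.

\begin{proposition}\label{prop:rough}
Each of the algebras $K(B_I)$ and $K(B_I,\psi)$ is complete and isomorphic to $\RS(R)$ for a reflexive relation $R$ on a countable set. For $K(B_I)$, the relation is a tolerance.
\end{proposition}

\begin{proof}
Arbitrary joins in $K(B_I)$ exist and are coordinatewise. In $K(B_I,\psi)$, the join of the elements $(a_i,b_i,t_i)$ is $(a,b,t)$, where $a=\bigvee a_i$, $b=\bigvee b_i$, and $t$ is the larger of $\sup t_i$ and $1-\psi(\neg a)$. So both algebras are complete.

We form a disjoint union $U=U_0\cup U_1$, each point $v$ of which has a label $\gamma_v\in B_I$. Let $U_0:=\Gamma\times\{0,1\}$, labelled by the first coordinate. For $K(B_I)$, let $U_1$ be empty. If $T=\{0,1\}$, let $U_1$ be a single point with label $p'$. If $\half\in T$, let $U_1$ be a copy of $\Gamma_1\times\{0,1\}$, labelled by the first coordinate, where
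\[
\Gamma_1:=\{q'_n\mid n\in\omega\}\cup\{q'_0\cup\{w\}\mid w\in p'\}.
\]
In the marked cases, the labels in $U_1$ have join $p'$, and each includes some $q'_n$. They consist of pairwise adjacent vertices. Thus every label $\gamma$ in $U$ satisfies
\begin{equation}\label{eq:clique}
\gamma\wedge a\neq0\implies\gamma\le\D a .
\end{equation}
Define a reflexive relation by
\[
R(v):=\{v'\in U\mid\gamma_v\wedge\gamma_{v'}\neq0\}\ \text{ for }v\in U_0,
\qquad R(v):=U_1\ \text{ for }v\in U_1 .
\]
It is symmetric when $U_1=\emptyset$.

For $Z\subseteq U$, put $b:=\bigvee_{v\in Z}\gamma_v$ and $a:=\neg\bigvee_{v\notin Z}\gamma_v$. In the marked cases, put $t:=1$ if $U_1\subseteq Z$, $t:=0$ if $U_1\cap Z=\emptyset$, and $t:=\half$ otherwise. If $\gamma\in\Gamma$ meets $a$, then $(\gamma,0)\in Z$, so $\D a\le b$. The choice of labels gives $t\le\psi(b)$ and $1-t\le\psi(\neg a)$. Hence $(a,b)$ or $(a,b,t)$ belongs to our algebra. Moreover,
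\[
Z^\DOWN\cap U_0=\{v\in U_0\mid\gamma_v\le a\},\qquad
Z^\UP\cap U_0=\{v\in U_0\mid\gamma_v\wedge b\neq0\}.
\]
A point of $U_1$ lies in $Z^\DOWN$ exactly when $t=1$, and in $Z^\UP$ exactly when $t>0$. Since $\Gamma$ is join-dense, we obtain a well-defined order-embedding of $\RS(R)$. It preserves $\sim$, which corresponds to complementing $Z$.

To see that it is onto, take any $(a,b)$ or $(a,b,t)$ in the algebra. On $U_0$, let $Z$ consist of the points $(\gamma,0)$ with $\gamma\le b$ and the points $(\gamma,1)$ with $\gamma\wedge a\neq0$. On $U_1$, take all points if $t=1$, take none if $t=0$, and use the same rule as on $U_0$ if $t=\half$.

By \eqref{eq:clique} and the inequalities for $t$, all labels in $Z$ are below $b$ and all labels outside $Z$ are below $\neg a$. By join-density, their joins are $b$ and $\neg a$. If $t=\half$, then some $q'_n$ lies below both $b$ and $\neg a$, so $(q'_n,0)\in Z$ and $(q'_n,1)\notin Z$. Thus $Z$ gives the required element. Finally, an order-isomorphism preserves pseudocomplements.
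\end{proof}

These algebras are not spatial, because the elements below $(0,z)$ or $(0,z,0)$ form a copy of $\mathbb C$. We next show that an atomless part survives in all but the smallest subalgebras of ultrapowers of $B_I$.

\begin{lemma}\label{lem:legs}
Let $\Delta$ be a graph with pendant paths of lengths $1$, $2$, $3$ and $k$ at a vertex $u$. Let $s$ be the free end of the last path, and suppose that every other vertex is within distance $k-1$ of $u$. Let $f$ map $\Delta$ onto a graph $\Delta'$ with at least three vertices, taking the neighbours of each vertex onto the neighbours of its image. Then $f(v)=f(s)$ only for $v=s$.
\end{lemma}

\begin{proof}
The map $f$ takes balls onto balls of the same radius, and $\Delta'$ is connected. Consider a pendant path $v_0,\dots,v_l=u$. For $i\le l$, the ball of radius $i$ about $f(v_0)$ is $\{f(v_0),\dots,f(v_i)\}$. So only $f(v_i)$ can have distance $i$ from $f(v_0)$. Consequently, either $f(u)$ has distance $l$ from $f(v_0)$, or $\Delta'$ is a path with at most $l$ vertices.

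Suppose that $\Delta'$ is a finite path. Each $f(v_0)$ is then one of its ends. The cases $l=1,2$ show that $f(u)$ has distance $1$ from one end and distance $2$ from the other, so $\Delta'$ has four vertices. The case $l=3$ now puts $f(u)$ at distance $3$ from an end, a contradiction.

Hence $f(s)$ has distance $k$ from $f(u)$, while the image of any other vertex has distance at most $k-1$.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $B'$ be an ultrapower of $B_I$, with $B_I$ embedded diagonally, and let $D$ be a subalgebra of $B'$ with more than four elements.
\begin{enumerate}
\item The atom $s$ and the element $z$ belong to $D$, and $0<z<\D z$.
\item No atom of $D$ lies below $z$, and $\neg\D\neg\D r=r$ for all $r\le z$ in $D$.
\item $I=\{j\mid\zeta_{3j}(s)\le\zeta_{3j+1}(s)\}$, where the $\zeta_n$ are unary terms not depending on $I$.
\item Suppose that in \eqref{eq:mark} we have $q'_n=q\times\{(l,m)\mid l\ge n\}$ for some nonempty $q\subseteq W$. Let $\psi'$ be the extension of $\psi$ to the ultrapower. Then $\{b\in D\mid\psi'(b)\ge\half\}$ has no least element.
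\end{enumerate}
\end{proposition}

\begin{proof}
(i) The vertices of the four pendant paths remain atoms of $B'$. For each of them other than $u$, the element $\D v$ is the same finite join of atoms as before. Also, $\D^{k-1}u=\neg s$. Thus Lemma~\ref{lem:legs} applies to the restriction map from the ultrafilters of $B'$ to those of $D$.

It follows that no ultrafilter of $B'$ contains $\neg s$ together with $\{d\in D\mid s\le d\}$. Hence some $d\in D$ satisfies $s\le d$ and $d\wedge\neg s=0$, that is, $s\in D$.

Put $e_i:=\D^{k+i}s\wedge\neg\D^{k+i-1}s$, and let $\Lambda$ be level $m$ of $W\times H$. Then
\[
Y=e_4,\qquad X=e_5,\qquad z=e_6\wedge\neg\D e_7,\qquad\Lambda=e_{m+5}.
\]
These are values of terms in $s$, so they belong to $D$. Finally, $\D z=z\vee X$.

In the rest of the proof we verify statements about terms in $B_I$. They pass to $B'$ by \L o\'s's theorem, and $D$ is closed under the terms. Define
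\[
\mu(e):=e\wedge\D\bigl(Y\wedge\D(Y\wedge\neg\D e)\bigr).
\]
Let $\emptyset\neq e\subseteq X$, and let $n$ be least with $x_n\in e$. Then $Y\wedge\neg\D e=\{y_0,\dots,y_n\}$. Its neighbours in $Y$ are $y_0,\dots,y_{n+1}$, and their neighbours in $X$ are $x_0,\dots,x_n$. Therefore $\mu(e)=x_n$.

(ii) For $0\neq r\le z$, the set $e:=X\wedge\neg\D(z\wedge\neg r)=\{x_n\mid z_n\le r\}$ is infinite. Since $z\wedge\D x_n=z_n$, the elements
\[
z\wedge\D\mu(e)\quad\text{and}\quad z\wedge\D\mu(e\wedge\neg\mu(e))
\]
are distinct, nonzero and below $r$. So $D$ has no atom below $z$.

The inequality $r\le\neg\D\neg\D r$ holds in every KTB-algebra. For the reverse, it suffices to show that $X$ and $z\wedge\neg r$ are below $\D\neg\D r$, because $\D r\le z\vee X$. We have $X\le\D Y$ and $Y\le\neg\D r$. Also, $z\wedge\neg r$ is the join of the $z_n$ disjoint from $r$, and for these, $z_n\le\D x_n$ and $x_n\le\neg\D r$.

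(iii) The equation $x_n=\mu(X\wedge\neg\bigvee_{l<n}x_l)$ expresses each $x_n$, recursively, by a term in $s$. Hence $z_n=z\wedge\D x_n$ is the value of a term $\zeta_n(s)$. Now apply \eqref{eq:code}.

(iv) Let $\psi(b)\ge\half$. A path of length at most $m$ between $\Lambda$ and $X$ must change level at every step. So $X\wedge\D^m(b\wedge\Lambda)$ is the nonempty set of those $x_l$ for which $b$ meets $W\times\{(l,m)\}$, and $\Lambda\wedge\D^mx_l=W\times\{(l,m)\}$. Thus
\[
b\wedge\Lambda\wedge\neg\D^m\mu\bigl(X\wedge\D^m(b\wedge\Lambda)\bigr)
\]
is strictly below $b$ and still includes some $q'_n$.
\end{proof}

\section{Varieties with the same perfect members}

Let $L$ be perfect, with set $\mathcal J$ of completely join-irreducible elements. For $j\in\mathcal J$, the filter ${\uparrow}j$ is prime and $\max({\uparrow}j)=b_j$ is clopen. There is an order-reversing involution $g$ of $\mathcal J$ such that $g(j)$ is the least element not below ${\sim}j$; see \cite[Section~4]{JR26}. This means that $g({\uparrow}j)={\uparrow}g(j)$.

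\begin{theorem}\label{thm:main}
Let $\V$ be a variety of pseudocomplemented Kleene algebras.
\begin{enumerate}
\item If $\V$ is one of the $28$ varieties $\V_\Sigma$, then no other variety of pK-algebras has the same finite members. In particular, $\V$ is determined.
\item Otherwise, there are $2^{\aleph_0}$ distinct varieties $\V\vee\Var(\RS(R))$ that properly contain $\V$ and have the same perfect members as $\V$. Here $R$ is a reflexive relation on a countable set and $\RS(R)$ is a complete pK-algebra.
\end{enumerate}
If in {\rm(ii)} some regular pK-algebra lies outside $\V$, then the relations $R$ can be chosen to be tolerances with $\RS(R)$ regular.
\end{theorem}

\begin{proof}
(i) A variety with the same finite members as $\V_\Sigma$ is included in $\V_\Sigma$ by \eqref{eq:largest}, and includes it by Lemma~\ref{lem:finite}.

\smallskip\noindent
(ii) Put $\Sigma:=\Sigma(\V)$, so that $\V\subsetneq\V_\Sigma$. By Lemma~\ref{lem:finite}(i), $\mathbf K_7\in\Sigma$. We distinguish three cases:
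\begin{enumerate}[label={\rm(\alph*)}]
\item some regular algebra lies outside $\V$;
\item $\V$ contains all regular algebras, but not all small ones;
\item $\V$ contains all regular algebras and all small ones.
\end{enumerate}

\smallskip\noindent
\emph{Step 1: algebras $A_I\in\V_\Sigma$.}
By Lemma~\ref{lem:finite}(ii), some identity $\delta$ of $\V$ fails in a finite algebra $A\in\V_\Sigma$. In case (a), we take $A=K(\wp(W))$. In the other cases, $A=K(\wp(W),\varphi_{q,p})$, and the two sides of $\delta$ can differ only in the third coordinate.

In these last two cases, $p$ does not consist of a single vertex without other neighbours. Otherwise, restriction to that vertex would map $A$ onto $\mathbf4$ or $\mathbf5$ and keep the third coordinate. Then $\delta$ would fail in a member of $\Sigma\subseteq\V$.

Let $m-2$ be the number of occurrences of $^*$ in $\delta$, and form $B_I$ from $W$ and $m$ as in Section~\ref{sec:construction}. In case (a), put $A_I:=K(B_I)$. In the other cases, put $A_I:=K(B_I,\psi)$, with $\psi$ defined by \eqref{eq:mark} from the following data.
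\begin{itemize}
\item In case (b), write $\widehat e:=e\times\{\rho\}$ if $|e|=1$ and $\widehat e:=e\times C$ if $|e|\ge2$. Take $p':=\widehat p$ and $q'_n:=\widehat q$ for all $n$, and keep the set $T$ of $A$.
\item In case (c), take $p':=p\times C$, $q'_n:=q\times\{(l,m)\mid l\ge n\}$ and $T:=\{0,\half,1\}$.
\end{itemize}
By Proposition~\ref{prop:rough}, $A_I$ is an algebra of rough sets of the required kind.

In cases (a) and (c), it is immediate that $A_I\in\V_\Sigma$. In case (b), by Lemma~\ref{lem:sub} it suffices to check that the inner pair of $A_I$ has no type that the inner pair of $A$ lacks. Type $0$ requires $|\widehat q|\ge2$, and hence $|q|\ge2$. Type $\half$ requires $\widehat q\neq\widehat p$, and hence $q\neq p$. If the pair of $A$ lacks type $1$, then some $w\in p$ has all its neighbours in $p$. As noted above, this forces $|p|\ge2$. Then $(w,\rho)$ has all its neighbours in $p'=p\times C$, which excludes type $1$ in $A_I$.

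\smallskip\noindent
\emph{Step 2: $A_I\notin\V$.}
We treat the marked cases; in case (a), ignore the third coordinate. Let $H_i$ be the set of vertices of $H$ of level at least $i$, so $H_m=C$. If $b\subseteq W$ and $b'\in B_I$ agrees with $b\times H$ on $W\times H_m$, then $\psi(b')=\varphi_{q,p}(b)$.

Take an assignment refuting $\delta$ in $A$. Replace each assigned value $(a,b,t)$ by the element $(a\times H_2,\,b\times H,\,t)$ of $A_I$. Consider a subterm with at most $i\le m-2$ occurrences of $^*$ and old value $(a,b,t)$. We claim that its new value is $(a',b',t)$, where $a'$ and $b'$ agree with $a\times H$ and $b\times H$ on $W\times H_{i+2}$.

This follows by induction on the subterm. The steps for $\vee$, $\wedge$ and $\sim$ are immediate. For $^*$, note that all neighbours of $W\times H_{i+3}$ lie in $W\times H_{i+2}$. So $\D b'$ agrees with $(\D b)\times H$ on $W\times H_{i+3}$. We also have $\psi(\neg b')=\varphi_{q,p}(\neg b)$, and \eqref{eq:star} completes the step. Hence $\delta$ fails in $A_I$.

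\smallskip\noindent
\emph{Step 3: quotients outside $\V$.}
Let $L\in\V\vee\Var(A_I)$, and let $P$ be a prime filter with $L_P\notin\V$. By (J), $L_P$ is a quotient of a subalgebra $L'$ of an ultrapower of $A_I$. This ultrapower has the form $K(B')$ or $K(B',\psi')$, where $B'$ is an ultrapower of $B_I$. By Lemma~\ref{lem:sub}, $B(L')$ is a subalgebra $D$ of $B'$.

By \eqref{eq:diam}, the graph $\Max L'$ has diameter at most $2k$. A subspace contains the neighbours of its vertices, so every nonempty subspace includes $\Max L'$. Thus
\[
\Max L_P=\Max L'\quad\text{and}\quad B(L_P)=D .
\]
If $D$ had at most four elements, $L_P$ would be small. Since $L_P\in\Var(A_I)\subseteq\V_\Sigma$, it would then belong to $\Sigma\subseteq\V$. Therefore $D$ has more than four elements, and Proposition~\ref{prop:rigid} applies to it.

\smallskip\noindent
\emph{Step 4: there are no new perfect members.}
Suppose that $L\in\V\vee\Var(A_I)$ is perfect and $L\notin\V$. Some identity of $\V$ fails in $L$. By spatiality, the values of its two sides are separated by a filter $P={\uparrow}j$ with $j\in\mathcal J$. So $L_P\notin\V$, and we use the notation of Step~3.

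Consider first case (c). Then $L_P$ is not regular, so $P$ is inner. The larger of $P$ and $gP$ is ${\uparrow}j$ or ${\uparrow}g(j)$. Hence the set of maximal filters above it is clopen, and so it is an element of $D$. By Lemma~\ref{lem:sub}(ii) applied to $L'$, it is the least $b\in D$ with $\psi'(b)\ge\half$. This contradicts Proposition~\ref{prop:rigid}(iv).

Now consider cases (a) and (b). The set $\Max L_P$ is a connected component of $\Max L$, has diameter at most $2k$, and includes $b_j$. It therefore equals $\D^{2k}b_j$ and is clopen. So $z\in D$ is a clopen subset of $\Max L$, say $z=b_v$.

Since $z<\D z$, \eqref{eq:b} gives ${\sim}(v^*)\wedge v^*\neq0$. Choose $l\in\mathcal J$ below this element. From ${\sim}(v^*)\in{\uparrow}l$ we get $v^*\notin{\uparrow}g(l)$, that is, $g(l)\wedge v\neq0$. Choose $h\in\mathcal J$ with $h\le g(l)\wedge v$. Then $l\le g(h)$, and so
\[
\emptyset\neq b_h\subseteq z
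\quad\text{and}\quad
\emptyset\neq b_l\subseteq b_{g(h)}\setminus z .
\]
As $h$ and $g(h)$ are comparable, it follows that $h<g(h)$. No atom of $D$ lies below $z$, so $b_h$ is infinite and ${\uparrow}h$ is not maximal. Therefore ${\uparrow}g(h)\subsetneq{\uparrow}h$ is a split inner pair of $L$, with sets $b_h\subsetneq b_{g(h)}$. By Lemma~\ref{lem:types}, it has types $0$ and $\half$.

It also has type $1$. Given $F\in b_{g(h)}$, choose a nonempty clopen set $r\subseteq b_h$ with $F\notin r$. Since $r=\neg\D\neg\D r$ in $D$, the vertex $F$ has a neighbour outside $\D r$. But $b_{g(h)}\subseteq\D r$, so this neighbour lies outside $b_{g(h)}$.

Thus $L$ exhibits $\mathbf N_0$, $\mathbf N_{1/2}$ and $\mathbf N_1$. Since $L\in\V_\Sigma$, the down-set $\Sigma$ contains all ten small algebras. This rules out case (b).

In case (a), $\Var(A_I)$ consists of regular algebras, so $P$ is not inner. The subspace generated by ${\uparrow}h$ includes $b_h$, and hence the whole component $\Max L_P$ and its $g$-image. It therefore contains $P$. So $L_P$ is a quotient of $L_{{\uparrow}h}$, and $L_{{\uparrow}h}\notin\V$. By (J), $L_{{\uparrow}h}\in\Var(A_I)$. This is impossible, because $L_{{\uparrow}h}$ has an inner filter.

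\smallskip\noindent
\emph{Step 5: counting.}
Suppose that $\V\vee\Var(A_I)=\V\vee\Var(A_J)$. By Step~2, $(A_J)_P\notin\V$ for some prime filter $P$. The graph $\Max A_J$ is connected, so $B((A_J)_P)=B_J$. By Step~3, $B_J$ is isomorphic to a subalgebra of an ultrapower of $B_I$. By Proposition~\ref{prop:rigid}(i) and (iii), there is an atom $s'$ of $B_J$ such that
\[
I=\{i\in\omega\mid\zeta_{3i}(s')\le\zeta_{3i+1}(s')\text{ in }B_J\}.
\]
Since $B_J$ has only countably many atoms, only countably many sets $I$ give the same variety as $J$. Hence there are $2^{\aleph_0}$ distinct varieties $\V\vee\Var(A_I)$.
\end{proof}

We now return to the relations studied in \cite{JR26}. A reflexive relation satisfies condition (St1) of that paper if any two sets $\{x\}^\UP$ and $\{y\}^\UP$ included in a common $\{w\}^\UP$ themselves include a common $\{v\}^\UP$. It is a clinker equivalence if the sets $\{x\}^\UP$ form an irredundant covering of $U$.

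\begin{corollary}\label{cor:relations}
Let $R$ be a reflexive relation on $U$ such that $\DM$ is perfect, and let $\V:=\Var(\DM)$.
\begin{enumerate}
\item If $U$ is finite, then $\V$ is determined if and only if $R$ satisfies {\rm(St1)}.
\item If $\DM$ is regular, then $\V$ is determined if and only if $R$ is a clinker equivalence or $\V$ is the variety of all regular pK-algebras.
\item If $\V$ is not determined, then $R$ has $2^{\aleph_0}$ reflexive extensions, each by countably many new points, whose completed rough sets generate pairwise different varieties of pK-algebras with the same perfect members as $\V$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every variety of Stone pK-algebras is one of the $\V_\Sigma$, by \eqref{eq:largest} and Lemma~\ref{lem:finite}(i). Every other $\V_\Sigma$ contains all regular algebras. In particular, it contains the simple algebras $K(\wp(W))$ for all finite complete graphs $W$. By J\'onsson's lemma, it is not generated by a finite algebra.

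Now (i) and (ii) follow from Theorem~\ref{thm:main} and from \cite[Theorem~5.5 and Proposition~6.9]{JR26}. These state that a perfect $\DM$ is Stone exactly when (St1) holds, and is a regular double Stone algebra exactly when $R$ is a clinker equivalence. A Stone pK-algebra is always double Stone, since it is self-dual.

For (iii), take the disjoint unions of $R$ with the relations of Theorem~\ref{thm:main}(ii). The rough sets of a disjoint union form the direct product of the two bounded ordered sets of rough sets. Their completion is the product of the two completions, and it generates the join of the two varieties.
\end{proof}

\begin{example}
Let $R(1)=\{1,2\}$, $R(2)=\{1,2,3\}$ and $R(3)=\{2,3\}$. Then $\RS\cong\mathbf K_7$. The sets $\{1\}^\UP$ and $\{3\}^\UP$ are included in $\{2\}^\UP$, but their intersection $\{2\}$ includes no set $\{v\}^\UP$. So (St1) fails. The variety $\Var(\mathbf K_7)$ falls under case (a) of the proof of Theorem~\ref{thm:main}. Hence the extensions in Corollary~\ref{cor:relations}(iii) can be taken to be tolerances whose rough sets form complete regular algebras. These are the tolerances announced in the Introduction.
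\end{example}

\section*{Concluding remarks and future work}

We have measured, in terms of identities, the effect of assuming that $\DM$ is spatial and completely distributive. For Stone algebras, and in particular for clinker equivalences, nothing is lost. There are $23$ further determined varieties, each containing all regular algebras. For every remaining variety, the perfect members leave continuum many equational theories undistinguished, and complete algebras of rough sets on countable universes account for that many.

Our examples all have an atomless part. We do not know whether $\DM$ always generates a variety that is generated by its perfect members when it is an atomic pseudocomplemented Kleene algebra, or when it is completely distributive but not spatial.

\begin{thebibliography}{99}

\bibitem{ASV} M.\,E.~Adams, H.\,P.~Sankappanavar and J.~Vaz de Carvalho, Varieties of regular pseudocomplemented de Morgan algebras, \emph{Order} 37 (2020); arXiv:2001.06134.

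\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema, \emph{Modal Logic}, Cambridge University Press, 2001.

\bibitem{Blok} W.\,J.~Blok, \emph{On the degree of incompleteness in modal logics and the covering relation in the lattice of modal logics}, Report 78-07, University of Amsterdam, 1978.

\bibitem{CCDM} D.~Casta\~no, V.~Casta\~no, J.\,P.~D\'iaz Varela and M.~Mu\~noz Santis, Subvarieties of pseudocomplemented Kleene algebras, arXiv:2006.09576.

\bibitem{Com} S.\,D.~Comer, On connections between information systems, rough sets, and algebraic logic, \emph{Banach Center Publ.} 28 (1993), 117--124.

\bibitem{GS} F.~Guzm\'an and C.\,C.~Squier, Subdirectly irreducible and free Kleene--Stone algebras, \emph{Algebra Universalis} 31 (1994).

\bibitem{Hol} W.\,H.~Holliday, Possibility frames and forcing for modal logic, \emph{Australas. J. Log.} 22 (2025), 44--288.

\bibitem{JR11} J.~J\"arvinen and S.~Radeleczki, Representation of Nelson algebras by rough sets determined by quasiorders, \emph{Algebra Universalis} 66 (2011), 163--179.

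\bibitem{JR18} J.~J\"arvinen and S.~Radeleczki, Representing regular pseudocomplemented Kleene algebras by tolerance-based rough sets, \emph{J. Aust. Math. Soc.} 105 (2018), 57--78.

\bibitem{JRp} J.~J\"arvinen and S.~Radeleczki, Prime filter structures of pseudocomplemented Kleene algebras and representation by rough sets, arXiv:1806.09203.

\bibitem{JR25} J.~J\"arvinen and S.~Radeleczki, The structure of rough sets defined by reflexive relations, \emph{Internat. J. Approx. Reason.} 185 (2025), 109471.

\bibitem{JR26} J.~J\"arvinen and S.~Radeleczki, Characterising regular double Stone and pseudocomplemented Kleene algebras in completions of rough sets induced by reflexive relations, arXiv:2603.26883.

\bibitem{Jon} B.~J\'onsson, Algebras whose congruence lattices are distributive, \emph{Math. Scand.} 21 (1967), 110--121.

\bibitem{KKMS} J.~Koussas, T.~Kowalski, Y.~Miyazaki and M.~Stevens, Normal extensions of KTB of codimension 3, arXiv:2110.09014.

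\bibitem{KM} T.~Kowalski and Y.~Miyazaki, All splitting logics in the lattice NExt(KTB), in \emph{Towards Mathematical Philosophy}, Trends in Logic, Springer, 2009.

\bibitem{Lit} T.~Litak, \emph{An algebraic approach to incompleteness in modal logic}, PhD thesis, Japan Advanced Institute of Science and Technology, 2005.

\bibitem{Miy1} Y.~Miyazaki, Kripke incomplete logics containing KTB, \emph{Studia Logica} 85 (2007).

\bibitem{Miy2} Y.~Miyazaki, A splitting logic in NExt(KTB), \emph{Studia Logica} 85 (2007).

\bibitem{Paw} Z.~Pawlak, Rough sets, \emph{Internat. J. Comput. Inform. Sci.} 11 (1982), 341--356.

\bibitem{San} H.\,P.~Sankappanavar, Pseudocomplemented Ockham and De Morgan algebras, \emph{Math. Logic Quart.} 32 (1986), 385--394.

\bibitem{Uma} D.~Umadevi, On the completion of rough sets system determined by arbitrary binary relations, \emph{Fund. Inform.} 137 (2015), 413--424.

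\bibitem{Ven} Y.~Venema, Atomless varieties, \emph{J. Symbolic Logic} 68 (2003).

\end{thebibliography}
\end{document}
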